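\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,tabularx}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}

\title{A Short Proof that Strong Implementability is in PSPACE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A social choice function is strongly implementable if some mechanism with payments has a pure Bayesian equilibrium and produces the prescribed outcomes in every such equilibrium. Thielen and Krumke proved that this property can be decided in polynomial space when the finite sets of types and alternatives, the valuations, the prior, and the function are given explicitly. We give a short, self-contained proof of their theorem in the same model. A game of hide-and-seek removes all unwanted equilibria at once, and two applications of Cramer's rule show that payments of polynomial encoding length suffice. The proof also places the problem in $\Sigma_3^p$. Hence the problem is not $\PSPACE$-complete unless the polynomial hierarchy collapses.
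\end{abstract}

\section{Introduction}

Mechanism design asks how a collective decision can be made to depend on information held privately by self-interested agents. A social choice function names the desired decision for each combination of the agents' types. The designer collects bids, selects an alternative, and makes payments. The function is \emph{weakly} implemented if one equilibrium of the resulting game produces the desired decisions, and \emph{strongly} implemented if all other equilibria do so as well. For weak implementation it is enough to let the agents report their types. Strong implementation may require further bids, and the definition bounds neither their number nor the payments attached to them.

Thielen and Krumke~\cite{TK} showed that strong implementability in Bayesian equilibrium can nevertheless be decided in polynomial space, and they conjectured that the problem is $\PSPACE$-complete. Their proof has two parts. The first characterizes strong implementability. It adapts the Augmented Revelation Principle of Mookherjee and Reichelstein~\cite{MR} and quotes from the same paper a construction that removes unwanted equilibria one at a time. The second part bounds the payments in a linear system with exponentially many variables. It projects the solution polyhedron, analyzes the extreme rays of the projection cone, and lifts a relative interior point of the projection. We know of no other proof of the theorem. The subsequent papers~\cite{KT,TW} concern dominant strategies.

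We keep the two-part plan of~\cite{TK}, including the idea of fixing all discrete data to obtain a linear system with a block structure, and replace each part by a direct argument. In the first part, a single mechanism handles all unwanted equilibria. An agent who uses an additional bid must also choose a hiding place, and she pays one unit to the next agent if that agent guesses the place. This keeps the additional bids out of every equilibrium without reducing their value as deviations. In the second part, we write the variables of each block as an affine function of the polynomially many shared variables and substitute. The only outside fact needed for the main theorem is that inverting a rational matrix increases its encoding length at most polynomially.

The resulting algorithm consists of three nested searches, so it also shows membership in $\Sigma_3^p$ (Theorem~\ref{thm:main}). We recover the other two complexity results of~\cite{TK} as well: payments of polynomial encoding length suffice (Corollary~\ref{cor:payments}), and the problem for one agent is in $\mathsf{P}$ (Theorem~\ref{thm:single}).

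Several of the underlying ideas are classical. The characterization in Theorem~\ref{thm:char} is that of~\cite{MR,TK}, phrased in the manner of Bayesian monotonicity~\cite{PSch,PSri,Jackson}, and its necessity is shown by the usual argument for that condition. The guesses in our mechanism serve the purpose of the counterflags of~\cite{MR} and are related to the modulo games of implementation theory. Fixing a basis to make a solution depend linearly on the right-hand side is a standard device in parametric and stochastic programming~\cite{WW}. Restricting quantifiers in linear arithmetic to short rationals goes back to~\cite{FR,Sontag}. No result of these papers is used below.

\paragraph{Problem Definition}

The model is that of~\cite{TK}. There are agents $1,\dots,n$, a finite set~$X$ of alternatives, and a finite set~$\Theta_i$ of types for each agent~$i$. The type vector is drawn from a commonly known distribution~$p$ with rational values on $\Theta=\Theta_1\times\dots\times\Theta_n$. As in~\cite{TK}, every type $t\in\Theta_i$ has positive marginal probability~$p_i(t)$. Types may be correlated, and type vectors may have probability zero. The subscript $-i$ refers to all agents other than~$i$, and the beliefs of type~$t$ are $q_i(\theta_{-i}|t):=p(\theta_{-i},t)/p_i(t)$. Agent~$i$ has a valuation function $V_i:X\times\Theta\to\Q$. A \emph{social choice function} is a map $f:\Theta\to X$.

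\begin{definition}
A \emph{mechanism} $\Gamma=(S_1,\dots,S_n,g,P)$ specifies bid sets~$S_i$, which may be infinite, an outcome function $g:S\to X$, and a payment scheme $P:S\to\Q^n$, where $S=S_1\times\dots\times S_n$. A \emph{strategy profile}~$\sigma$ consists of maps $\sigma_i:\Theta_i\to S_i$; thus all strategies are pure. Against $\sigma_{-i}$, a bid $s\in S_i$ gives type~$t$ of agent~$i$ the expected utility
\[
U_i^\Gamma(\sigma_{-i},s|t):=\sum_{\theta_{-i}\in\Theta_{-i}}q_i(\theta_{-i}|t)
\Bigl(V_i\bigl(g(\sigma_{-i}(\theta_{-i}),s),\theta_{-i},t\bigr)+P_i\bigl(\sigma_{-i}(\theta_{-i}),s\bigr)\Bigr).
\]
The profile $\sigma$ is an \emph{equilibrium} if $s=\sigma_i(t)$ maximizes this expression for all $i$ and~$t$. We say that $\Gamma$ \emph{strongly implements}~$f$ if it has an equilibrium and $g\circ\sigma=f$ holds on all of~$\Theta$ for every equilibrium~$\sigma$.
\end{definition}

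For $P:\Theta\to\Q^n$, we write $\Gamma_{(f,P)}$ for the \emph{direct mechanism} $(\Theta_1,\dots,\Theta_n,f,P)$. It is \emph{incentive compatible} if the truthful profile~$\id$ is an equilibrium.

\begin{definition}[Strong Implementability]\mbox{}\\
\begin{tabularx}{\linewidth}{lX}
INSTANCE: & The sets $X,\Theta_1,\dots,\Theta_n$ and complete tables of $V_1,\dots,V_n$, $p$, and $f$.\\
QUESTION: & Does some mechanism strongly implement $f$?
\end{tabularx}
\end{definition}

Rational numbers are encoded as fractions in binary. The encoding length of an instance is at least $n\,|X|\,|\Theta|$.

\section{Decidability in Polynomial Space}

We first characterize strong implementability by finitely many inequalities. We then show that these inequalities, if solvable, have a solution in numbers of polynomial encoding length.

A \emph{deception} is a profile~$\alpha$ of maps $\alpha_i:\Theta_i\to\Theta_i$. It is \emph{bad} if $f\circ\alpha\neq f$. A \emph{flag} of agent~$i$ is a pair $\varphi=(h,y)$ of maps $h:\Theta_{-i}\to X$ and $y:\Theta_{-i}\to\Q$. It describes a possible bid of~$i$ by the outcome and the payment that the bid produces for each vector of reports of the others. When they report according to~$\alpha$, the value of~$\varphi$ to type~$t$ is
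\[
W_i(\varphi,\alpha|t):=\sum_{\theta_{-i}\in\Theta_{-i}}q_i(\theta_{-i}|t)
\Bigl(V_i\bigl(h(\alpha_{-i}(\theta_{-i})),\theta_{-i},t\bigr)+y\bigl(\alpha_{-i}(\theta_{-i})\bigr)\Bigr).
\]
Given $P:\Theta\to\Q^n$, the report $r\in\Theta_i$ in $\Gamma_{(f,P)}$ is described by the flag $\varphi_{i,r}:=(f(\cdot,r),P_i(\cdot,r))$. So when $\alpha$ is played in $\Gamma_{(f,P)}$, type~$t$ obtains
\[
u_i(\alpha|t):=W_i(\varphi_{i,\alpha_i(t)},\alpha|t).
\]

\begin{definition}\label{def:adm}
Fix $P:\Theta\to\Q^n$. A flag~$\varphi$ of agent~$i$ \emph{eliminates} a deception~$\alpha$ if $W_i(\varphi,\alpha|t)>u_i(\alpha|t)$ for some $t\in\Theta_i$. It is \emph{safe} if it does not eliminate~$\id$. We call $P$ \emph{admissible} if
\begin{enumerate}
\item[(a)] all flags $\varphi_{i,r}$ are safe, that is, $\Gamma_{(f,P)}$ is incentive compatible, and
\item[(b)] every bad deception is eliminated by a safe flag of some agent.
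\end{enumerate}
\end{definition}

The selective elimination condition of~\cite{MR,TK} imposes (b) only on the bad equilibria of $\Gamma_{(f,P)}$. Under~(a) the two versions agree, since a deception that is not an equilibrium is eliminated by some~$\varphi_{i,r}$. With the version above, we never have to record which deceptions are equilibria.

\begin{theorem}\label{thm:char}
A social choice function is strongly implementable if and only if it has an admissible payment scheme.
\end{theorem}

\begin{proof}
\emph{Necessity.} Let $\Gamma=(S_1,\dots,S_n,g,\hat P)$ strongly implement~$f$. Take an equilibrium~$\sigma$, so that $f=g\circ\sigma$, and put $P:=\hat P\circ\sigma$. Each bid $s\in S_i$ defines a flag $\psi_{i,s}:=\bigl(g(\sigma_{-i}(\cdot),s),\hat P_i(\sigma_{-i}(\cdot),s)\bigr)$, and the definitions give
\[
W_i(\psi_{i,s},\alpha|t)=U_i^\Gamma((\sigma\circ\alpha)_{-i},s|t)
\qquad\text{and}\qquad
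\psi_{i,\sigma_i(r)}=\varphi_{i,r}.
\]
Hence $\psi_{i,s}$ eliminates~$\alpha$ exactly when some type of agent~$i$ gains by deviating from $\sigma\circ\alpha$ to~$s$. Since $\sigma$ is an equilibrium, all $\psi_{i,s}$ are safe, which includes~(a). If $\alpha$ is bad, then $g\circ\sigma\circ\alpha=f\circ\alpha\neq f$. So $\sigma\circ\alpha$ is not an equilibrium, and some $\psi_{i,s}$ eliminates~$\alpha$. This proves~(b).

\medskip
\emph{Sufficiency for $n=1$.} Let $P$ be admissible. By~(a), $\id$ is an equilibrium of $\Gamma_{(f,P)}$. Let $\alpha$ be any equilibrium. As there are no other agents, $W_1$ does not depend on the deception, and $u_1(\alpha|t)=u_1(\id|t)$ because both $\alpha_1(t)$ and $t$ are best reports for type~$t$. Thus no safe flag eliminates~$\alpha$, and $\alpha$ is not bad by~(b). So $\Gamma_{(f,P)}$ strongly implements~$f$.

\medskip
\emph{Sufficiency for $n\geq2$.} Let $P$ be admissible. For each bad deception choose a safe flag that eliminates it, and let $F_i$ be the set of chosen flags of agent~$i$, regarded as disjoint from~$\Theta_i$. Put $M:=\{0,1,\dots,|\Theta|\}$. Agent~$i$ bids a triple
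\[
(c_i,a_i,b_i)\in(\Theta_i\cup F_i)\times M\times M
\]
consisting of a \emph{claim}, a \emph{hiding place}, and a \emph{guess}. Agents are numbered modulo~$n$, and the rules are as follows.
\begin{enumerate}
\item If all claims are types, the outcome is $f(c)$ and the payments are $P(c)$. If $c_i=(h,y)$ is the only flag among the claims, the outcome is $h(c_{-i})$, agent~$i$ receives $y(c_{-i})$, and the others receive~$0$. If several flags are claimed, the outcome is a fixed alternative and everyone receives~$0$.
\item In addition, every agent~$i$ with $c_i\in F_i$ and $a_i=b_{i+1}$ is \emph{caught} and pays one unit to agent~$i+1$.
\end{enumerate}
The numbers $a_i$ and $b_{i+1}$ affect nothing except this transfer from $i$ to $i+1$. Since $|M|>|\Theta_{i+1}|$, every strategy of agent~$i+1$ leaves a \emph{free} place, one that none of her types guesses.

We first show that no flag is claimed in an equilibrium. In an equilibrium, each type of agent~$i$ is caught with probability zero, since otherwise she would gain by moving to a free place. So $i$ is not caught at any $\theta$ with $p(\theta)>0$, and each type of agent~$i+1$ expects a transfer of zero from~$i$. Suppose that type~$t$ of agent~$i$ claims a flag and hides at~$a$. As $p_i(t)>0$, there is a $\theta$ with $\theta_i=t$ and $p(\theta)>0$. By changing her guess to~$a$, type $\theta_{i+1}$ of agent~$i+1$ catches~$i$ with positive probability and therefore gains, a contradiction.

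Now let $\sigma$ be any profile in which no type claims a flag. Its claims form a deception~$\alpha$, its outcomes are $f\circ\alpha$, and type~$t$ of agent~$i$ obtains $u_i(\alpha|t)$. A deviation with claim $r\in\Theta_i$ gives her $W_i(\varphi_{i,r},\alpha|t)$. A deviation with claim $\varphi\in F_i$ gives her at most $W_i(\varphi,\alpha|t)$, with equality if she hides at a free place. If $\alpha=\id$, then $\sigma$ is an equilibrium, because all these flags are safe. If $\alpha$ is bad, then $\sigma$ is not an equilibrium, because the flag chosen for~$\alpha$ yields a profitable deviation. So equilibria exist, and all of them have outcomes~$f$.
\end{proof}

It remains to bound the numbers in Definition~\ref{def:adm}.

\begin{theorem}\label{thm:short}
There is a polynomial~$\pi$ with the following property. If $f$ is strongly implementable in an instance of encoding length~$m$, then there is an admissible~$P$ of encoding length at most $\pi(m)$ for which every bad deception is eliminated by a safe flag of encoding length at most~$\pi(m)$.
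\end{theorem}

To prove this, take an admissible scheme from Theorem~\ref{thm:char}. For each bad~$\alpha$, take an agent~$i_\alpha$, a safe flag $(h^\alpha,y^\alpha)$ of that agent that eliminates~$\alpha$, and a type~$t_\alpha$ that gains from it. Keep $i_\alpha$, $h^\alpha$, and $t_\alpha$ fixed; they have polynomial encoding length. Regard the vectors $P$ and $y^\alpha$ as unknowns in the system
\begin{align}
W_i(\varphi_{i,r},\id|t)&\leq u_i(\id|t) &&\text{for all $i$ and all } r,t\in\Theta_i,\label{eq:ic}\\
W_{i_\alpha}((h^\alpha,y^\alpha),\id|t)&\leq u_{i_\alpha}(\id|t) &&\text{for all bad $\alpha$ and all } t\in\Theta_{i_\alpha},\label{eq:safe}\\
W_{i_\alpha}((h^\alpha,y^\alpha),\alpha|t_\alpha)&> u_{i_\alpha}(\alpha|t_\alpha) &&\text{for all bad } \alpha.\label{eq:elim}
\end{align}
This system is linear and solvable, and each of its solutions gives an admissible scheme together with the flags required in~(b). Each coefficient and each constant term is a sum of at most $2|\Theta|$ numbers of the form $\pm q_i(\cdot|\cdot)$ or $\pm q_i(\cdot|\cdot)V_i(\cdot,\cdot)$, so it has polynomial encoding length. Each of the vectors $P$ and $y^\alpha$ has at most $n|\Theta|$ entries, and no inequality involves two different vectors~$y^\alpha$. Theorem~\ref{thm:short} therefore follows from the next proposition, applied with $x=P$. All systems below are finite, and their coefficients and solutions are rational.

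\begin{proposition}\label{prop:blocks}
Consider a solvable system of weak or strict linear inequalities in vectors $x,y^1,\dots,y^K$, each of dimension at most~$d$. Suppose that each inequality involves at most one of the vectors~$y^k$, and that each coefficient and constant term has encoding length at most~$L$. Then the system has a solution in which every entry has encoding length bounded by a fixed polynomial in $d$ and~$L$, regardless of $K$ and of the number of inequalities.
\end{proposition}

The proof uses the textbook fact that a solvable system has a basic solution. We include the argument for completeness.

\begin{lemma}\label{lem:basic}
If $Az\geq b$ is solvable, then $A$ has a nonsingular square submatrix $A_{IJ}$, possibly empty, such that the vector~$z$ with $z_J=A_{IJ}^{-1}b_I$ and $z_j=0$ for $j\notin J$ is a solution.
\end{lemma}

\begin{proof}
Choose a solution~$z^*$ whose set~$T$ of tight rows is maximal. Let $A_{IJ}$ be a largest nonsingular square submatrix with $I\subseteq T$, define $z$ as in the statement, and put $w:=z-z^*$. Then $A_Iw=0$, and hence $A_Tw=0$, because the rows in~$I$ span those in~$T$. If $Aw\neq0$, we can move from~$z^*$ in one of the directions $\pm w$ until a further row first becomes tight, contrary to the choice of~$z^*$. So $Az=Az^*\geq b$.
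\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:blocks}]
Call a number \emph{short} if its encoding length is polynomially bounded in $d$ and~$L$. By Cramer's rule, the inverse of a nonsingular matrix of order at most~$d$ with short entries has short entries (see~\cite[Chapter~3]{Schrijver}). Sums and products of two matrices with short entries and at most $d$ rows and columns also have short entries. Each number constructed below results from a bounded number of such operations, so one polynomial bounds them all.

We first remove the strict inequalities. Write $z$ for the vector of all variables. Append a variable~$\lambda$ to~$x$, add the inequality $\lambda\geq1$, and replace
\begin{equation}\label{eq:hom}
a^Tz\geq\beta\quad\text{by}\quad a^Tz\geq\lambda\beta,
\qquad\qquad
a^Tz>\beta\quad\text{by}\quad a^Tz\geq\lambda\beta+1.
\end{equation}
If $z$ solves the old system, then $(\lambda z,\lambda)$ solves the new one for large~$\lambda$. If $(z,\lambda)$ solves the new system, then $z/\lambda$ solves the old one. We may therefore assume that all inequalities are weak.

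Let $x^*$ be the $x$-part of a solution, and write the inequalities that involve $y^k$ as $B^ky^k\geq b^k-A^kx$. They are solvable for $x=x^*$. By Lemma~\ref{lem:basic}, one solution for $x=x^*$ is $y^k=\ell^k(x^*)$, where $\ell^k$ is an affine map of the form
\[
\ell^k(x)_J=(B^k_{IJ})^{-1}(b^k-A^kx)_I,\qquad \ell^k(x)_j=0\quad(j\notin J).
\]
The sets $I$ and $J$ depend on $k$ and~$x^*$. But $|I|=|J|\leq d$, so the coefficients of~$\ell^k$ are short, however long the entries of~$x^*$ may be.

Substitute $y^k=\ell^k(x)$ for every~$k$ in the whole system. The result is a system in $x$ alone that has short coefficients and constant terms and is solved by~$x^*$. It has at most $d$ variables, so Lemma~\ref{lem:basic} gives a solution~$\bar x$ with short entries. Then $(\bar x,\ell^1(\bar x),\dots,\ell^K(\bar x))$ solves the original system and has short entries.
\end{proof}

\begin{theorem}\label{thm:main}
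Strong Implementability is in $\PSPACE$. More precisely, it is in $\Sigma_3^p$.
\end{theorem}

\begin{proof}
On an instance of encoding length~$m$, run the following deterministic algorithm.

\begin{algorithm}\label{alg}
For each $P:\Theta\to\Q^n$ of encoding length at most $\pi(m)$:
\begin{enumerate}
\item Check the inequalities~\eqref{eq:ic}.
\item For each bad deception~$\alpha$, search all agents and all their flags of encoding length at most $\pi(m)$ for a safe flag that eliminates~$\alpha$.
\item Accept if the check and all searches succeed.
\end{enumerate}
Reject if no $P$ leads to acceptance.
\end{algorithm}

If the algorithm accepts, it has found an admissible scheme, and $f$ is strongly implementable by Theorem~\ref{thm:char}. The converse is Theorem~\ref{thm:short}. At any moment the algorithm stores one scheme, one deception, and one flag, each of polynomial encoding length, and its tests on them take polynomial time. So it runs in polynomial space. Its acceptance condition has the form $\exists P\,\forall\alpha\,\exists(i,\varphi)$ followed by a polynomial-time predicate, which gives membership in~$\Sigma_3^p$.
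\end{proof}

In particular, if the problem is $\PSPACE$-complete under polynomial-time many-one reductions, then $\PSPACE=\Sigma_3^p$ and the polynomial hierarchy collapses. We prove no lower bound for the problem.

The bound on the payments of an implementing mechanism can be read off from the construction.

\begin{corollary}\label{cor:payments}
Every strongly implementable social choice function is strongly implemented by a mechanism with finite bid sets $S_i\supseteq\Theta_i$ in which truthful reporting is an equilibrium and each payment has encoding length polynomial in that of the instance.
\end{corollary}

\begin{proof}
Apply the construction in the proof of Theorem~\ref{thm:char} to the scheme and the flags of Theorem~\ref{thm:short}. For $n=1$ this gives $\Gamma_{(f,P)}$. For $n\geq2$, identify each type~$t$ with the bid $(t,0,0)$. Every payment is an entry of~$P$, a payment of a chosen flag, or zero, plus one of the numbers $-1,0,1$.
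\end{proof}

\section{The Case of a Single Agent}

For one agent, we arrive at the linear system already used in~\cite{TK}. We omit the index of the agent.

\begin{theorem}\label{thm:single}
For $n=1$, Strong Implementability is in $\mathsf{P}$.
\end{theorem}

\begin{proof}
By the proof of Theorem~\ref{thm:char}, $f$ is strongly implementable if and only if some $\Gamma_{(f,P)}$ is incentive compatible and has no bad equilibrium. An equilibrium is any choice of a best report for each type. So the condition on~$P$ is that
\[
V(f(t),t)+P(t)\geq V(f(r),t)+P(r)\qquad\text{for all } r,t\in\Theta,
\]
with strict inequality whenever $f(r)\neq f(t)$. Adding $\lambda\geq1$ and applying~\eqref{eq:hom} gives a system of weak inequalities of polynomial size. Solvability of such a system can be decided in polynomial time by Khachiyan's theorem (see~\cite[Chapter~13]{Schrijver}).
\end{proof}

\end{document}
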